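\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{On the price of dishonesty in causal forests for manifold data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of causal forests asks that trees be grown without looking at the outcomes they average. How far can the estimate be pushed by someone who does look? We answer this question for the kernel-smoothed causal forest of \citet{HFH}, with covariates on an $m$-dimensional manifold. Let the leaves hold at least $k$ units and have diameter at most $\ell$, small relative to the bandwidth $h$. For $m\ge2$, the answer is of exact order $1/k+\ell/(h\sqrt k)$. The need for honesty turns out to depend on the manifold dimension. On a curve it can be dropped. On a surface it can be dropped for the minimax rate but not for the central limit theorem. From dimension three on it can be dropped for neither. A correction computed from the same leaves lowers the price to $1/k$ in every dimension. The corrected estimator obeys the central limit theorem under every splitting rule if and only if $k/\sqrt{nh^m}\to\infty$. The proofs rest on a concentration inequality over all trees that has no $\log n$ factor.
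\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $n$ independent units, each with covariates $X_i\in\R^d$, a treatment $D_i\in\{0,1\}$, and potential outcomes $(Y_i(0),Y_i(1))$, of which only $Y_i=Y_i(D_i)$ is recorded. The target is the conditional average treatment effect (CATE) at a given point,
\[
\tau(x):=\E[Y(1)-Y(0)\mid X=x].
\]
\citet{HFH} estimate it by imputing the missing potential outcomes with forests, as in \citet{LH}, and then kernel smoothing the imputed differences. When $X$ lies on an $m$-dimensional manifold, they obtain a central limit theorem and the minimax mean squared error (MSE) $n^{-2/(m+2)}$. Their conditions on the trees are of two kinds:
\begin{itemize}
\item[\bf (L)] {\bf leaf condition}: the leaves hold enough units, and are small compared with the bandwidth;
\item[\bf (H)] {\bf honesty condition}: the partitions do not depend on the outcomes or, for the two results just quoted, on the data at all.
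\end{itemize}
They name the relaxation of {\bf (H)} as a direction for future work. This paper asks a quantitative question. If {\bf (L)} is kept and {\bf (H)} is deleted, what is the range of estimates that one data set can be made to produce?

There are two reasons to ask. The practical one is that {\bf (L)} is a property of the fitted forest, whereas {\bf (H)} is a property of its history. Pruning the trees on the outcomes, or trying several splitting criteria and keeping one, destroys {\bf (H)}. A guarantee that holds for all forests satisfying {\bf (L)} survives these steps.

The theoretical reason is that the effect of the smoothing step is unclear. Honesty was introduced by \citet{AI} and \citet{WA} to keep a leaf average from being overfitted, and the pointwise failures of adaptive trees are well documented \citep{CKT,CKY}. Smoothing pools many leaves, however, and a split that raises one leaf average lowers its neighbor. One may hope that the overfitting cancels. The adaptive concentration bound of \citet{WW} treats the leaves one at a time and has logarithmic factors, which matter in the critical case below. Other routes around sample splitting give sufficient conditions in terms of the complexity \citep{FHLZ} or the stability \citep{CSA} of the first stage. We know of no matching upper and lower bounds for forests.

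Let $h$ be the bandwidth and $N=nh^m$ the local sample size. Suppose that each leaf holds at least $k$ units and has diameter at most $\ell=o(h)$. We show that
\begin{itemize}
\item[(1)] the attainable estimates span a range of order at most $1/k+\ell/(h\sqrt k)$; for $m\ge2$ this order is reached merely by pruning the last level of a non-random tree;
\item[(2)] $k$ and $\ell$ can be chosen so that all splitting rules obey the central limit theorem if and only if $m=1$, and so that all attain the minimax rate if and only if $m\le2$, whatever the ambient dimension $d$;
\item[(3)] after a correction the range is of exact order $1/k$ for every $m$, and honesty is unnecessary for inference precisely when $k/\sqrt N\to\infty$;
\item[(4)] behind these results, no tree with leaves of size at least $k$ explains more than $O(n\log(2d)/k)$ of the sum of squares of $n$ noise variables, with high probability.
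\end{itemize}

\noindent{\bf Paper organization.} Section \ref{sec:setup} defines the estimators and the class of forests. Section \ref{sec:theory} states results (1)--(3). Section \ref{sec:framework} gives result (4) and the upper bounds under general smoothness. Section \ref{sec:disc} discusses the scope of the results, and the appendix contains the proofs.

\section{Setup}\label{sec:setup}

Let $\zeta$ be the law of $X$, let $\cS$ be its support, and fix $x\in\cS$. For $\omega\in\{0,1\}$, write $\mu_\omega(z)$ and $\sigma_\omega^2(z)$ for the mean and variance of $Y$ given $(X,D)=(z,\omega)$. Put $\pi_\omega(z):=\P(D=\omega\mid X=z)$ and $\eps_i:=Y_i-\mu_{D_i}(X_i)$. Given a kernel $K$, set
\[
g(z):=K(\|z-x\|/h),\qquad g_i:=g(X_i),\qquad G:=\sum_{i=1}^ng_i,\qquad N:=nh^m .
\]
Our $h$ is the $h^{1/2}$ of \citet{HFH}. The set $\{z\in\cS:\|z-x\|\le h\}$ is the \emph{window}.

A \emph{tree} is a partition of $\R^d$ into \emph{leaves}, obtained by repeatedly cutting a box into its parts $\{z_j\le t\}$ and $\{z_j>t\}$. Arm $\omega$ has $n_\omega$ units. From it we draw $B$ independent subsamples $\cI_1^\omega,\dots,\cI_B^\omega$, each of size $\min(s,n_\omega)$ and without replacement. The sampling fraction is $\theta_\omega:=\min(1,s/n_\omega)$. A \emph{forest} assigns a tree $T_b^\omega$ to each subsample. For a leaf $L$ of $T^\omega_b$, let $N_L$ be the number of units of $\cI_b^\omega$ in $L$ and $\bar Y_L$ their mean outcome. Let $M_L$ be the number of units of the opposite arm in $L$, and let $L_b^\omega(z)$ be the leaf containing $z$. The estimator of \citet{HFH} is
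\begin{equation}\label{eq:est}
\hat\tau:=\frac1G\sum_{i=1}^ng_i\{\hat Y_i(1)-\hat Y_i(0)\},\qquad
\hat Y_i(\omega):=\begin{cases}Y_i,&D_i=\omega,\\ B^{-1}\sum_{b=1}^B\bar Y_{L_b^\omega(X_i)},&D_i\ne\omega.\end{cases}
\end{equation}

Call $T_b^\omega$ \emph{admissible} if each of its leaves that meets the window satisfies
\begin{equation}\label{eq:leaf}
N_L\ge k\qquad\text{and}\qquad{\rm diam}(L\cap\cS)\le\ell .
\end{equation}
The other leaves do not affect \eqref{eq:est}. Let $\cF$ be the random set of forests all of whose trees are admissible. A \emph{rule} selects, for each $n$, a member of $\cF$ in an arbitrary measurable and possibly randomized way. It is \emph{honest} if the selected forest is independent of the outcomes given the covariates, treatments, and subsamples. Forest estimators are set to zero if $\cF$ is empty. Ratios with denominator $G=0$ and suprema over an empty set are also zero.

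We compare \eqref{eq:est} with two other statistics. The \emph{corrected estimator} $\tilde\tau$ is obtained by replacing $\hat Y_i(\omega)$ in \eqref{eq:est} with
\begin{equation}\label{eq:corr}
\tilde Y_i(\omega):=\hat Y_i(\omega)+\frac1B\sum_{b:\,i\in\cI_b^\omega}\frac{M_L}{N_L}(Y_i-\bar Y_L)\Big|_{L=L_b^\omega(X_i)} .
\end{equation}
The \emph{oracle}, which involves no trees, is
\[
\tau^\circ:=\frac1G\sum_{i=1}^ng_i\Big\{\tau(X_i)+(2D_i-1)\Big(1+\bar V_i\,\frac{\pi_{1-D_i}(X_i)}{\pi_{D_i}(X_i)}\Big)\eps_i\Big\},\qquad
\bar V_i:=\frac{|\{b:i\in\cI_b^{D_i}\}|}{B\,\theta_{D_i}} .
\]

\begin{remark}
Without subsampling, $\bar V_i=1$ and $\tau^\circ$ smooths the true augmented inverse probability weighted scores of \citet{RRZ}. The estimator $\tilde\tau$ smooths estimated scores. It is thus a doubly robust learner of the type studied by \citet{Kennedy} and \citet{FHLZ}, with both nuisance functions read off the same leaves and no cross-fitting. The correction \eqref{eq:corr} sums to zero over each leaf. It therefore leaves the average treatment effect estimator of \citet{LH} unchanged, and matters only because $g$ varies within leaves.
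\end{remark}

\begin{remark}
As in the forest theorems of \citet{HFH}, we use no regression adjustment. Adjusting by fixed bounded Lipschitz functions $\hat\mu_\omega$ replaces $Y_i$ by $Y_i-\hat\mu_{D_i}(X_i)$ and adds a term free of the trees. Our results then apply unchanged. In particular, the lower bounds persist when $\hat\mu_\omega=\mu_\omega$.
\end{remark}

\section{Theory}\label{sec:theory}

The law of the data is fixed, while $h,k,\ell,s,B$ depend on $n$. We write $a\lesssim b$ if $a\le Cb$ for large $n$, and $a\asymp b$ if also $b\lesssim a$. The positive constants $c,C$ may change from line to line. For a random variable $Z$, put $\|Z\|_2:=(\E Z^2)^{1/2}$. We begin with the conditions on the data and the kernel.

\begin{assumption}\label{a:causal}
The units are i.i.d., $Y$ is bounded, and $D$ is independent of $(Y(0),Y(1))$ given $X$. For $\omega\in\{0,1\}$, the functions $\pi_\omega$ and $\mu_\omega$ are Lipschitz on $\cS$, $\pi_\omega\ge\eta$ for a constant $\eta>0$, and $\sigma^2_\omega$ is continuous and positive at $x$.
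\end{assumption}

\begin{assumption}\label{a:manifold}
In a neighborhood of $x$, $\cS$ is an $m$-dimensional $C^1$ submanifold of $\R^d$ without boundary, $1\le m\le d$, and $\zeta$ has a continuous positive density $f$ with respect to the $m$-dimensional Hausdorff measure on it.
\end{assumption}

\begin{assumption}\label{a:kernel}
The kernel $K\ge0$ is Lipschitz on $[0,1]$, vanishes on $(1,\infty)$, and has $K(0)>0$. The bandwidth satisfies $h\to0$.
\end{assumption}

The box, truncated Gaussian, and Epanechnikov kernels all qualify. The last assumption concerns the tuning parameters of the forest and says nothing about how splits are chosen.

\begin{assumption}\label{a:forest}
(i) $s\asymp n$, $\log B\lesssim\log n$, and either $s=n$ or $B\to\infty$.
(ii) $\ell=o(h)$, $k\ge\log n$, and $n\ell^m\ge\Lambda k$, where $\Lambda\ge1$ is the constant of Lemma \ref{l:grid}.
\end{assumption}

\begin{remark}
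A set of diameter $\ell$ near $x$ holds $O(n\ell^m)$ units on average. The last inequality thus only makes the two demands in \eqref{eq:leaf} compatible. It ensures that $\cF$ is nonempty with probability $1-O(n^{-5})$. The condition $\ell=o(h)$ weakens the diameter condition of \citet{HFH}, which reads $\ell\lesssim h^{1+2\epsilon}$ in our notation. Note that $N/k\to\infty$.
\end{remark}

Two conclusions are at stake. The first, always considered under $Nh^2\to0$, is
\begin{equation}\label{eq:clt}
\sqrt N\{\hat\tau-\tau(x)\}\xrightarrow{\ d\ }\mathcal N(0,\Sigma(x)),\qquad
\Sigma(x):=\Big(\frac{\sigma_1^2(x)}{\pi_1(x)}+\frac{\sigma_0^2(x)}{\pi_0(x)}\Big)\frac{\int_{\R^m}K^2(\|t\|)\,{\rm d}t}{f(x)\{\int_{\R^m}K(\|t\|)\,{\rm d}t\}^2}.
\end{equation}
The second, always considered under $h\asymp n^{-1/(m+2)}$, is
\begin{equation}\label{eq:mse}
\E\{\hat\tau-\tau(x)\}^2\lesssim n^{-2/(m+2)} .
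\end{equation}
In both cases $Nh^2=O(1)$, and the oracle has both properties (Lemma \ref{l:oracle}). The following benchmark shows that every failure found below is caused by the use of outcomes.

\begin{proposition}[Honest rules]\label{p:honest}
Under Assumptions \ref{a:causal}--\ref{a:forest}, every honest rule satisfies \eqref{eq:clt} and \eqref{eq:mse}.
\end{proposition}

Our first theorem measures what a general rule can do. Define
\[
\rho_n:=\frac1k+\frac{\ell}{h\sqrt k}.
\]

\begin{theorem}[Price of dishonesty]\label{t:price}
Suppose that Assumptions \ref{a:causal}--\ref{a:forest} hold and $Nh^2=O(1)$.
\begin{itemize}
\item[(i)] We have $\big\|\sup_{\cF}|\hat\tau-\tau^\circ|\big\|_2\lesssim\rho_n$.
\item[(ii)] If $m\ge2$, there are two rules whose estimates satisfy $\P(\hat\tau^+-\hat\tau^-\ge c\rho_n)\to1$. If $m=1$, the same holds with $1/k$ in place of $\rho_n$.
\end{itemize}
\end{theorem}

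\begin{remark}
The two rules start from one non-random tree, and each tree consults its own subsample only to decide which of the final splits to keep. The source of $\rho_n$ is as follows. Keeping a split changes the numerator of \eqref{eq:est} by about $k$ times the product of two contrasts between the children: that of their mean outcomes, and that of their imputation weights. The first is of order $k^{-1/2}$. The second is of order $k^{-1/2}$ from sampling noise, plus $\ell/h$ from the slope of the kernel. There are about $N/k$ such changes. They largely cancel under an honest rule, but a dishonest rule can keep those of one sign.
\end{remark}

Comparing $\rho_n$ with the standard error $N^{-1/2}$ brings in the manifold dimension, because $k\le n\ell^m$ gives
\begin{equation}\label{eq:dim}
\sqrt N\,\frac{\ell}{h\sqrt k}=\Big(\frac{n\ell^m}{k}\Big)^{1/2}\Big(\frac h\ell\Big)^{m/2-1}\ge\Big(\frac h\ell\Big)^{m/2-1}.
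\end{equation}

\begin{theorem}[When honesty can be dropped]\label{t:tri}
Suppose that Assumptions \ref{a:causal}--\ref{a:forest} hold.
\begin{itemize}
\item[(i)] Let $m=1$ and $\ell\asymp k/n$. Every rule satisfies \eqref{eq:clt} if and only if $k/\sqrt N\to\infty$. Every rule satisfies \eqref{eq:mse} if and only if $k\gtrsim\sqrt N$.
\item[(ii)] Let $m=2$. Whatever $k$ and $\ell$ are, some rule violates \eqref{eq:clt}. Every rule satisfies \eqref{eq:mse} if and only if $k\gtrsim\sqrt N$ and $k\asymp n\ell^2$.
\item[(iii)] Let $m\ge3$. Whatever $k$ and $\ell$ are, each of \eqref{eq:clt} and \eqref{eq:mse} is violated by some rule.
\end{itemize}
\end{theorem}

\begin{remark}
For $m\ge3$ the failure is severe. If $\tau(x)=0$, reporting the larger in absolute value of $\hat\tau^+$ and $\hat\tau^-$ makes the test based on \eqref{eq:clt} reject with probability tending to one. For $m=2$, the rate statement in (ii) would be lost with any diverging logarithmic factor in Theorem \ref{t:price}(i). The critical dimension is the same as the one at which Lipschitz functions stop being a Donsker class \citep{Dudley}.
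\end{remark}

The correction \eqref{eq:corr} removes the term that carries the dimension.

\begin{theorem}[Corrected estimator]\label{t:repair}
Suppose that Assumptions \ref{a:causal}--\ref{a:forest} hold and $Nh^2=O(1)$. For every $m\ge1$,
\[
\Big\|\sup_{\cF}|\tilde\tau-\tau^\circ|\Big\|_2\lesssim\frac1k ,
\]
and there are two rules with $\P(\tilde\tau^+-\tilde\tau^-\ge c/k)\to1$. Consequently, $\tilde\tau$ satisfies \eqref{eq:clt} under every rule if and only if $k/\sqrt N\to\infty$. It satisfies \eqref{eq:mse} under every rule if and only if $k\gtrsim\sqrt N$.
\end{theorem}

Thus any splitting criterion, including that of CART, gives valid inference through $\tilde\tau$ once it is constrained by \eqref{eq:leaf} with $k/\sqrt N\to\infty$. No data are set aside, and the limiting variance is the one that \citet{HFH} obtain for partitions independent of the data.

\section{A general framework}\label{sec:framework}

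The upper bounds come from a statement that involves neither treatments nor manifolds. Fix arbitrary points $z_1,\dots,z_n\in\R^d$. For a set $L$ and a vector $u\in\R^n$, let $|L|$ be the number of points in $L$ and put $u(L):=\sum_{i:z_i\in L}u_i$. For a tree $T$ and $1\le k\le n$, define
\[
Q(T):=\sum_{\text{leaves }L\text{ of }T:\ |L|\ge k}\frac{u(L)^2}{|L|}.
\]
This is the sum of squares of $u$ explained by the large leaves of $T$.

\begin{theorem}[Adaptive concentration in mean square]\label{t:chain}
Suppose that $\E e^{\langle a,u\rangle}\le e^{\|a\|^2/2}$ for all $a\in\R^n$. There is a universal constant $C$ such that, for every integer $J\ge n/k$ and every $t\ge0$,
\[
\P\Big(\max_{T\text{ with at most }J\text{ leaves}}Q(T)>C\{J\log(2d)+t\}\Big)\le e^{-t}.
\]
Moreover, the maximum over all trees satisfies $\|\max_TQ(T)\|_2\le C_d\,n/k$, where $C_d$ depends only on $d$.
\end{theorem}

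\begin{remark}
If all leaves hold at least $k$ points, the bound is of order $n\log(2d)/k$. For independent noise of unit variance, a single fixed tree with $n/k$ such leaves already has $\E Q(T)=n/k$. For fixed $d$, searching over all trees therefore costs only a constant factor. \citet{WW} bound the largest error of a leaf average by a multiple of $\{\log(n)\log(d)/k\}^{1/2}$, which yields an extra $\log n$ in mean square. Counting all trees, as in \citet{CG}, also costs a logarithm per leaf. We share with \citet{WW} the idea of approximating leaves by a small family of sets. Here all the leaves of a tree are approximated jointly, and chaining \citep{Dudley} is then applied. No balance condition on the splits and no condition on the design is needed.
\end{remark}

Theorem \ref{t:chain} applies both to the outcome noise and to the noise in the treatment assignments. The result is a bound of product form.

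\begin{theorem}[Product bounds]\label{t:product}
Suppose that Assumptions \ref{a:causal}--\ref{a:forest} hold, except that $\pi_\omega$ and $\mu_\omega$ need only be H\"older continuous, with respective exponents $\alpha,\beta\in(0,1]$. Then
\begin{align*}
\Big\|\sup_{\cF}|\hat\tau-\tau^\circ|\Big\|_2&\lesssim\big(\ell^\alpha+k^{-1/2}+\ell/h\big)\big(\ell^\beta+k^{-1/2}\big),\\
\Big\|\sup_{\cF}|\tilde\tau-\tau^\circ|\Big\|_2&\lesssim\big(\ell^\alpha+k^{-1/2}\big)\big(\ell^\beta+k^{-1/2}\big).
\end{align*}
\end{theorem}

\begin{remark}
The second bound is the product of nuisance errors familiar from cross-fitted estimators \citep{Kennedy}, and here it holds for all forests at once. It places no restriction on $Nh^2$. For example, take $\alpha=\beta=1$, $k\asymp n^{2/(m+2)}$, and $\ell\asymp n^{-1/(m+2)}$. Then $\tilde\tau$ is within $O(n^{-2/(m+2)})$ of the oracle. This is $o(N^{-1/2})$ even at the bandwidth $h\asymp n^{-1/(m+4)}$ suited to a twice differentiable CATE.
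\end{remark}

\section{Discussions}\label{sec:disc}

We have determined how much protection honesty gives to a smoothed causal forest, and which leaf sizes can replace it. The lower bounds use rules built for the purpose, which know $x$, $h$, and the covariate laws of the two arms. They show that no theorem based on {\bf (L)} alone can do better. They do not show that CART itself is biased to this extent, and it may tolerate smaller leaves. Three cases remain open: subsamples of size $o(n)$, leaves with fewer than $\log n$ units, and the exact price for $\hat\tau$ on a curve, where we determine the thresholds only for $\ell\asymp k/n$.

\appendix

\section{Key lemmas}\label{sec:key}

The first lemma is combinatorial. It identifies leaves with the sets of indices of the points $z_1,\dots,z_n$ that they contain.

\begin{lemma}\label{l:cover}
For integers $J,q\ge1$ there is a family $\cA_q$ of at most $\{4ed(2d+3)(1+n/(qJ))\}^J$ lists of sets with the following property. For every tree with nonempty leaves $L_1,\dots,L_{J'}$, $J'\le J$, listed from left to right, some $(A_1,\dots,A_{J'})\in\cA_q$ satisfies $A_r\subset L_r$ and $|L_r\setminus A_r|\le2d(q-1)$ for all $r$.
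\end{lemma}

The other lemmas are stated under Assumptions \ref{a:causal}--\ref{a:forest}; only Lemma \ref{l:oracle}(ii) uses Lipschitz continuity of $\pi_\omega$ or $\mu_\omega$. From now on, $|L|$ and $u(L)$ refer to the points $X_1,\dots,X_n$ of both arms, and $i\in L$ means $X_i\in L$. Fix $\omega$ and $b$, and put
\[
V_i:=\frac{\ind(i\in\cI_b^\omega)}{\theta_\omega},\qquad O_i:=\ind(D_i\ne\omega),\qquad \gamma_i:=\frac{\pi_{1-\omega}(X_i)}{\pi_\omega(X_i)},\qquad \xi_i:=O_i-\gamma_iV_i .
\]
Products of vectors are taken entrywise. A bar denotes the subsample mean in a leaf, $\bar\phi_L:=(V\phi)(L)/V(L)$. A \emph{noise vector} has entries $a(X_i)\xi_i$ or $a(X_i)V_i\eps_i$, where $a$ is a non-random function bounded uniformly in $n$. For an admissible tree $T$, let $\cL(T)$ be the set of leaves that meet the window. Such a leaf is a \emph{boundary leaf} if $L\cap\cS$ is not contained in the window. We write $Z(T)\preceq r$ if $\|\sup_T|Z(T)|\|_2\lesssim r$, the supremum being over admissible trees.

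\begin{lemma}\label{l:sums}
Let $u,u'$ be noise vectors, and let all sums run over $L\in\cL(T)$.
\begin{itemize}
\item[(i)] We have $\sum|L|\preceq N$, $\sum|u(L)|\preceq N/\sqrt k$, and $\sum|u(L)u'(L)|/|L|\preceq N/k$. For sums over the boundary leaves only, $N$ can be replaced by $N\ell/h$.
\item[(ii)] Let $\phi_i=\phi(X_i)$ for a non-random function $\phi$, and let $w>0$. Summing over the leaves within which the $\phi_i$ differ by at most $w$, we have $\sum\big|\sum_{i\in L}(\phi_i-\bar\phi_L)u_i\big|\preceq wN/\sqrt k$.
\item[(iii)] Outside an event of probability $O(n^{-5})$ that does not involve the outcomes, $|L|\lesssim V(L)$ for all admissible $T$ and all $L\in\cL(T)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:oracle}
(i) $G\asymp N$ with probability $1-O(n^{-5})$. (ii) The oracle $\tau^\circ$ satisfies \eqref{eq:clt} and \eqref{eq:mse}.
\end{lemma}

Fix $c_0\in(0,1)$ such that $K\ge K(0)/2$ on $[0,c_0]$. A set is \emph{central} if its intersection with $\cS$ lies within distance $c_0h$ of $x$.

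\begin{lemma}\label{l:grid}
If the constant $\Lambda$ is large enough, then for large $n$ there is a non-random tree with the following properties. Its leaves that meet the window belong to a collection of $O(N/k)$ leaves, called cells, which are arranged in rows.
\begin{itemize}
\item[(i)] Each cell has $\zeta$-measure $\asymp k/n$. The union of two consecutive cells of a row meets $\cS$ in a set of diameter at most $\ell$. Merging any disjoint pairs of consecutive cells again gives a tree.
\item[(ii)] With probability $1-O(n^{-5})$, every cell holds at least $k$ units of every subsample.
\item[(iii)] The first cell of each row misses the window. There are $R$ rows that each contain $\gtrsim N/(kR)$ consecutive central cells, and $N/(kR)\to\infty$. Here $R=1$ if $m=1$, and $R\asymp N\ell/(kh)\to\infty$ if $m\ge2$.
\end{itemize}
\end{lemma}

\section{Proofs in Section \ref{sec:framework}}

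\subsection{Proof of Theorem \ref{t:chain}}

This proof uses only Lemma \ref{l:cover}. Let $v_1,\dots,v_{J'}$, $J'\le J$, be disjointly supported vectors of norm at most one. A $1/2$-net of the unit sphere of $\R^{J'}$ with at most $5^J$ points gives
\begin{equation}\label{eq:net}
\P\Big(\sum_r\langle v_r,u\rangle^2>8(J\log5+t)\Big)\le e^{-t}.
\end{equation}
For $l\ge0$, apply Lemma \ref{l:cover} with $q_l:=1+\lfloor4^{-l}k/(2d)\rfloor$. This assigns to each tree sets $A_r^l\subset L_r$ with $|L_r\setminus A_r^l|\le4^{-l}k$, so that $A_r^l=L_r$ for large $l$. Since $n/(q_lJ)\le2d4^l$, we have $\log|\cA_{q_l}|\le CJ\{\log(2d)+l\}$. Define
\[
v_r^0:=\frac{\ind_{A_r^0}}{\max(1,|A_r^0|)^{1/2}},\qquad v_r^l:=\frac{\ind_{A_r^l}-\ind_{A_r^{l-1}}}{(5\cdot4^{-l}k)^{1/2}}\quad(l\ge1).
\]
Each $v_r^l$ is supported in $L_r$ and has norm at most one. As the tree varies, the list $(v_r^l)_r$ takes at most $\exp[CJ\{\log(2d)+l\}]$ values. Use \eqref{eq:net} and a union bound, allowing failure probability $e^{-t-l-1}$ at level $l$. With probability at least $1-e^{-t}$, all trees and all $l$ satisfy
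\[
\sum_r\langle v_r^l,u\rangle^2\le C[J\{\log(2d)+l\}+t].
\]
If $|L_r|\ge k$, telescoping gives $|u(L_r)|/|L_r|^{1/2}\le\sqrt5\sum_{l\ge0}2^{-l}|\langle v_r^l,u\rangle|$. By the triangle inequality in $\R^{J'}$,
\[
Q(T)^{1/2}\le C\sum_{l\ge0}2^{-l}[J\{\log(2d)+l\}+t]^{1/2}\le C\{J\log(2d)+t\}^{1/2}.
\]

For the last claim, suppose that a tree has $j\ge1$ leaves with at least $k$ points, so that $j\le n/k$. The paths from the root to these leaves consist of $j-1$ branching nodes and at most $2j-1$ stretches without branching. The cuts along a stretch amount to intersecting with a box, and can be replaced by at most $2d$ cuts. The $j$ leaves are therefore leaves of a tree with at most $j+2d(2j-1)\le5dj$ leaves. Take $J=\lceil5dn/k\rceil$ and integrate the tail bound. \qed

\subsection{Proof of Theorem \ref{t:product}}

Fix $\omega$ and $b$, and write $\mu_i:=\mu_\omega(X_i)$ and $\phi_i:=g_i\gamma_i$. Below, $\sum_{L,i}$ runs over $L\in\cL(T)$ and $i\in L$. Define
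\begin{equation}\label{eq:rem}
\mathcal R(T):=\sum_{L,i}\big\{g_iO_i(\bar Y_L-\mu_i)-\phi_iV_i\eps_i\big\},\qquad
\tilde{\mathcal R}(T):=\mathcal R(T)+\sum_{L,i}g_iV_i\frac{O(L)}{V(L)}(Y_i-\bar Y_L).
\end{equation}
The definitions in Section \ref{sec:setup} give
\begin{equation}\label{eq:avg}
G(\hat\tau-\tau^\circ)=\frac1B\sum_{b=1}^B\{\mathcal R(T_b^1)-\mathcal R(T_b^0)\},
\end{equation}
and the same identity links $\tilde\tau$ with $\tilde{\mathcal R}$. The remainders and the estimators are always $O(n)$. The exceptional events in Lemmas \ref{l:sums}(iii) and \ref{l:oracle}(i) thus contribute $O(n^{-3/2})$ to their $L^2$ norms, and we work outside these events. By Minkowski's inequality, it is enough to bound the remainders of one tree by $N$ times the claimed rates.

Substituting $O_i=\xi_i+\gamma_iV_i$ shows that $\mathcal R=S_1-S_2$ and $\tilde{\mathcal R}=S_1+S_3$, where
\begin{gather*}
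S_1:=\sum_{L,i}g_i\xi_i(\bar Y_L-\mu_i),\qquad S_2:=\sum_{L,i}\phi_iV_i(Y_i-\bar Y_L),\\
S_3:=\sum_{L,i}g_iV_i\Big\{\frac{\xi(L)}{V(L)}+\bar\gamma_L-\gamma_i\Big\}(Y_i-\bar Y_L).
\end{gather*}
Within a leaf, $|\mu_i-\bar\mu_L|\lesssim\ell^\beta$, $|\gamma_i-\bar\gamma_L|\lesssim\ell^\alpha$, and $|\bar\eps_L|\lesssim|(V\eps)(L)|/|L|$.

{\bf Part 1.} Write $\bar Y_L-\mu_i=\bar\eps_L+(\bar\mu_L-\mu_i)$. Parts (i) and (ii) of Lemma \ref{l:sums} give
\[
S_1\preceq N/k+N\ell^\beta/\sqrt k .
\]

{\bf Part 2.} Both $V_i(Y_i-\bar Y_L)$ and $V_i(\phi_i-\bar\phi_L)$ sum to zero over a leaf. Hence
\[
S_2=\sum_{L,i}V_i(\phi_i-\bar\phi_L)(\mu_i-\bar\mu_L)+\sum_{L,i}(\phi_i-\bar\phi_L)V_i\eps_i .
\]
Within a non-boundary leaf, the $\phi_i$ differ by at most $w:=C(\ell^\alpha+\ell/h)$. By Lemma \ref{l:sums}(i)--(ii), these leaves contribute $\preceq Nw(\ell^\beta+k^{-1/2})$. A boundary leaf contributes at most a constant times $\ell^\beta|L|+|(\phi V\eps)(L)|+|(V\eps)(L)|$. By Lemma \ref{l:sums}(i), the total over boundary leaves is $\preceq(N\ell/h)(\ell^\beta+k^{-1/2})$. With Part 1, this proves the first bound.

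{\bf Part 3.} In $S_3$, write $Y_i-\bar Y_L=(\mu_i-\bar\mu_L)+\eps_i-\bar\eps_L$. A leaf contributes at most a constant times
\[
|\xi(L)|\Big\{\ell^\beta+\frac{|(gV\eps)(L)|+|(V\eps)(L)|}{|L|}\Big\}+\ell^{\alpha+\beta}|L|+\Big|\sum_{i\in L}(\gamma_i-\bar\gamma_L)g_iV_i\eps_i\Big|+\ell^\alpha|(V\eps)(L)| .
\]
Lemma \ref{l:sums}(i)--(ii) gives $S_3\preceq N(\ell^\alpha+k^{-1/2})(\ell^\beta+k^{-1/2})$. With Part 1, this proves the second bound. \qed

\section{Proofs in Section \ref{sec:theory}}

Throughout this section $Nh^2=O(1)$. Therefore
\begin{equation}\label{eq:small}
\ell=o(N^{-1/2})\qquad\text{and}\qquad\ell\lesssim k^{-1/2}.
\end{equation}
By Lemma \ref{l:grid}, $\cF$ is empty with probability $O(n^{-5})$, which is negligible below.

\subsection{Proof of Proposition \ref{p:honest}}

By \eqref{eq:rem},
\[
\mathcal R(T)=\sum_{L,i}g_iO_i(\bar\mu_L-\mu_i)+\sum_{L,i}a_i\eps_i,\qquad a_i:=V_i\Big\{\frac{(g\xi)(L)}{V(L)}+\bar\phi_L-\phi_i\Big\}.
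\]
The first sum is $\preceq N\ell=o(\sqrt N)$. Under an honest rule, the second has second moment $\lesssim\E\sum a_i^2$. We discard the exceptional events as before. Lemma \ref{l:sums}(i) and (iii), with boundary leaves treated separately, then bound this expectation by a constant times $N/k+N(\ell/h)^2+N\ell/h=o(N)$. Hence $\|\hat\tau-\tau^\circ\|_2=o(N^{-1/2})$ by \eqref{eq:avg}, and Lemma \ref{l:oracle}(ii) applies. \qed

\subsection{Proof of the bounds in Theorems \ref{t:price} and \ref{t:repair}}

The upper bounds follow from Theorem \ref{t:product} with $\alpha=\beta=1$ and \eqref{eq:small}.

For the lower bounds, condition on the treatments. We may assume that $n_0,n_1\ge\eta n/2$. Let $\zeta_\omega$ be the law of $X$ given $D=\omega$, which is comparable to $\zeta$. Both rules use the tree of Lemma \ref{l:grid} for all control subsamples. Consider one treated subsample. It consists of $s':=\min(s,n_1)\asymp n$ i.i.d.\ treated units and is independent of the controls.

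{\bf Part 1: pairing the cells.} For a cell $A$, put
\[
a_A:=n_0\int_Ag\,{\rm d}\zeta_0,\qquad\nu_A:=s'\zeta_1(A)\asymp k,\qquad r_A:=a_A/\nu_A .
\]
The ratios $r_A$ are bounded. They vanish on the first cell of a row and are at least $c$ on central cells. Along each of the $R$ rows in Lemma \ref{l:grid}(iii), the absolute increments of $r_A$ therefore sum to at least $c$. One of the two alternating ways of pairing consecutive cells captures at least half of this sum. Choose it, and call the resulting pairs \emph{bricks}. This choice does not depend on the data.

Label the cells of a brick $P$ as $1$ and $2$, with $r_2\ge r_1$. Define
\[
t_P:=\begin{cases}\ind(P\text{ is central})+\sqrt k\,(r_2-r_1)&\text{for }\hat\tau\text{ with }m\ge2,\\ \ind(P\text{ is central})&\text{for }\hat\tau\text{ with }m=1,\text{ and for }\tilde\tau.\end{cases}
\]
By Lemma \ref{l:grid}(iii), $\sum_Pt_P\gtrsim N/k+\sqrt kR\asymp N\rho_n$ in the first case, and $\sum_Pt_P\gtrsim N/k$ in the second. In both cases $\max_Pt_P=o(\sum_Pt_P)$.

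{\bf Part 2: the effect of one split.} Apart from terms that do not involve it, a treated tree contributes $(BG)^{-1}\sum_{j:D_j=0}F(X_j)$ to the estimate. For $z$ in a leaf $L$,
\[
F(z)=g(z)\bar Y_L\ \ \text{for }\hat\tau,\qquad F(z)=g(z)\bar Y_L+\frac1{V(L)}\sum_{i\in L}V_ig_i(Y_i-\bar Y_L)\ \ \text{for }\tilde\tau .
\]
Let $F_P$ be $F$ when $P$ is split into its two cells, minus $F$ when $P$ is a single leaf. It is supported in $P$. Let $N_1,N_2$ be the subsample counts of the two cells, and set $F_P=0$ if either is below $k$. Write
\[
\Delta_P:=n_0\int F_P\,{\rm d}\zeta_0=\sum_iw_iY_i .
\]
The sum is over the subsample units in $P$, and the coefficients $w_i$ depend only on their covariates. Setting $Y_i=0$ on cell $1$ and $Y_i=1$ on cell $2$ gives, when $N_1,N_2\ge k$,
\begin{equation}\label{eq:coef}
\sum_{i\text{ in cell }2}w_i=\frac{N_1N_2}{N_1+N_2}(Z-Z'),\qquad Z:=\frac{a_2}{N_2}-\frac{a_1}{N_1}.
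\end{equation}
Here $Z'=0$ for $\hat\tau$, and $Z'=n_0\zeta_0(P)(\bar g_2-\bar g_1)/(N_1+N_2)$ for $\tilde\tau$.

{\bf Part 3: each split matters with positive probability.} We claim that, uniformly over bricks,
\begin{equation}\label{eq:anti}
\P(|\Delta_P|\ge ct_P)\ge c .
\end{equation}
The total variation distance between ${\rm Bin}(s',p)$ and ${\rm Poisson}(s'p)$ is at most $p$ \citep{BH}. Hence the subsample restricted to at most four cells is within total variation $O(k/n)=o(1)$ of a Poisson process, under which different cells are independent. Since $\nu_1,\nu_2\asymp k\to\infty$, each of the events
\[
E_+:=\{N_1\ge\nu_1,\ N_2\le\nu_2-\sqrt k\},\qquad E_-:=\{N_2\ge\nu_2,\ N_1\le\nu_1-\sqrt k\}
\]
has probability at least $c$. Also, $k\le N_1,N_2\le Ck$ with probability $1-o(1)$. We have $Z\ge r_2-r_1+cr_2/\sqrt k$ on $E_+$, and $Z\le r_2-r_1-cr_1/\sqrt k$ on $E_-$.

For $\hat\tau$, this gives $\sqrt k\,|Z-Z'|\ge ct_P$ on $E_+$. For $\tilde\tau$, only central bricks matter, and $g$ varies by $O(\ell/h)$ on them. Thus $\bar g_2-\bar g_1$ equals a constant of size $O(\ell/h)$ plus $O_\P(k^{-1/2}\ell/h)$. The factor $n_0\zeta_0(P)/(N_1+N_2)$ equals a bounded constant plus $O_\P(k^{-1/2})$. It follows that $Z'=z'+o_\P(k^{-1/2})$ for a non-random $z'$, uniformly in $P$. Use $E_+$ if $z'\le r_2-r_1$, and $E_-$ otherwise. Again $\sqrt k\,|Z-Z'|\ge ct_P$ with probability at least $c$.

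By \eqref{eq:coef} and the Cauchy--Schwarz inequality, $\sum w_i^2\ge ct_P^2$ with probability at least $c$. Given the covariates, the $Y_i$ are independent and bounded, with variances bounded below. The conditional second moment of $\Delta_P$ is therefore at least $c\sum w_i^2$, and its conditional fourth moment is at most $C$ times the square of the second. The Paley--Zygmund inequality proves \eqref{eq:anti}.

{\bf Part 4: the two rules.} By the same Poisson approximation, the indicators of the events in \eqref{eq:anti} have covariance $o(1)$ for distinct bricks, uniformly. Since $\max t_P=o(\sum t_P)$, Chebyshev's inequality yields
\begin{equation}\label{eq:lln}
\P\Big(\sum_P|\Delta_P|\ge c\sum_Pt_P\Big)\to1 .
\end{equation}
The first rule splits exactly the bricks with $\Delta_P>0$, and the second splits exactly the others. Unpaired cells remain leaves. Both forests are admissible on the event in Lemma \ref{l:grid}(ii); off that event the rules are arbitrary.

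The two values of $\sum_{j:D_j=0}F(X_j)$ differ by $\sum_{j:D_j=0}\sum_P\pm F_P(X_j)$, where the sign is $+$ exactly when $\Delta_P>0$. Given the treated subsample, this is an i.i.d.\ sum with mean $\sum_P|\Delta_P|$ and variance at most $n_0\sum_P\int F_P^2\,{\rm d}\zeta_0$. Now $F_P(z)$ is a linear combination of outcomes in $P$. Its coefficients are $O(1/k)$, sum to zero, and have bounded absolute sum. Thus $\E F_P(z)^2\lesssim1/k+\ell^2\lesssim1/k$ by \eqref{eq:small}. The cells have total measure $O(h^m)$, so the difference equals $\sum_P|\Delta_P|$ plus an error of $L^2$ norm $O(\sqrt{N/k})=o(\sum_Pt_P)$.

Finally, average over the $B$ treated trees. By \eqref{eq:lln} and Markov's inequality, at least half of them satisfy $\sum|\Delta_P|\ge c\sum t_P$ with probability tending to one. For the others, $\sum|\Delta_P|\ge0$. The averaged error is $o_\P(\sum t_P)$. Dividing by $G\asymp N$ gives the lower bounds. \qed

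\subsection{Proof of Theorem \ref{t:tri} and of the thresholds in Theorem \ref{t:repair}}

Suppose that an estimator is within $O(\delta_n)$ of $\tau^\circ$ in $L^2$, uniformly over $\cF$. By Lemma \ref{l:oracle}, every rule satisfies \eqref{eq:clt} if $\sqrt N\delta_n\to0$, and \eqref{eq:mse} if $\sqrt N\delta_n=O(1)$.

Conversely, suppose that the estimates of two rules differ by at least $c\delta_n$ with probability tending to one. Let $U^+$ and $U^-$ be their errors multiplied by $\sqrt N$. If $\sqrt N\delta_n\not\to0$, then along a subsequence $\P(U^+\le c')\le\P(U^-\le0)+o(1)$ for some $c'>0$. Hence $U^+$ and $U^-$ cannot both converge to $\mathcal N(0,\Sigma(x))$. If $\sqrt N\delta_n$ is unbounded, then so is $\|U^+\|_2+\|U^-\|_2$, and one of the rules violates \eqref{eq:mse}.

Taking $\delta_n=1/k$ completes the proof of Theorem \ref{t:repair}. For $\hat\tau$ with $m\ge2$, take $\delta_n=\rho_n$. The quantity in \eqref{eq:dim} equals $(n\ell^2/k)^{1/2}\ge1$ when $m=2$, and diverges when $m\ge3$. This gives parts (ii) and (iii) of Theorem \ref{t:tri}. When $m=1$ and $\ell\asymp k/n$, it tends to zero. Then $\sqrt N\rho_n=\sqrt N/k+o(1)$, which gives part (i). \qed

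\section{Proofs of lemmas in Section \ref{sec:key}}

\subsection{Proof of Lemma \ref{l:cover}}

In each coordinate, order the points and break ties by index. Discard every cut that has no points on one side. On the path from the root to a node $w$, consider the constraints that have a given coordinate and a given side. The last of them implies the earlier ones; call it \emph{active}. The set $S_w$ of points at $w$ is thus defined by at most $2d$ active constraints. Which ancestors supply them is determined by the shape of the tree and its cut coordinates.

We construct sets $S_w^+\supset S_w$ from the top down, starting with all points at the root. At an internal node $v$, sort $S_v^+$ by the cut coordinate. Let $p_v$ be the number of its points on the left of the cut, and put $a_v:=\lfloor p_v/q\rfloor$. The left child receives the points in positions below $(a_v+1)q$, and the right child those in positions above $a_vq$. The set $U_v$ of points sent to both children has at most $q-1$ elements. Every other point of $S_v^+$ goes only to its correct side.

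Let $A_w$ be $S_w^+$ with $U_v$ removed for each ancestor $v$ that supplies an active constraint. Its points satisfy all active constraints, so
\begin{equation}\label{eq:sandwich}
A_w\subset S_w\subset S_w^+,\qquad|S_w^+\setminus A_w|\le2d(q-1).
\end{equation}
The sets $A_w$ at the leaves form the required list.

This list is determined by the shape, the cut coordinates, and the integers $a_v$. There are at most $(4d)^J$ choices for the first two. To count the last, first specify the nondecreasing sequence $\lfloor(|L_1|+\dots+|L_r|)/q\rfloor$, $r\le J'$. The number of choices is at most
\[
\binom{\lfloor n/q\rfloor+J}{J}\le\{e(1+n/(qJ))\}^J .
\]
Each node is a union of consecutive leaves, so this sequence determines every $|S_w|$ up to an error less than $q$. If $w$ is the left child of $v$, then $0\le p_v-|S_w|\le2dq$ by \eqref{eq:sandwich}. At most $2d+3$ values remain for each $a_v$. \qed

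\subsection{Proof of Lemma \ref{l:sums}}

The inclusion indicators $I_i$ of a sample drawn without replacement are negatively associated \citep{JP}. In particular, $\E\prod_ie^{a_iI_i}\le\prod_i\E e^{a_iI_i}$ when all $a_i$ have the same sign. Split a general $a$ into its positive and negative parts, and use the Cauchy--Schwarz inequality and Hoeffding's lemma. This gives $\E\exp\{\sum a_i(I_i-\E I_i)\}\le e^{\|a\|^2/4}$.

Now condition on the covariates. Apply this bound given the treatments, and then apply Hoeffding's lemma to the treatments. Since $\theta_\omega\ge c$, the vectors $\xi$ and $(V_i-\pi_\omega(X_i))_i$ satisfy the hypothesis of Theorem \ref{t:chain} after division by a constant. So does $V\eps$, by Hoeffding's lemma given the treatments and the subsample. The same is then true of every noise vector.

(i) Let $n'$ be the number of units within distance $2h$ of $x$, so that $\|n'\|_2\lesssim N$. Each leaf in $\cL(T)$ holds at least $k$ units, all of them among these $n'$. Theorem \ref{t:chain}, applied conditionally to these units, gives $\sum u(L)^2/|L|\preceq N/k$. Also $\sum|L|\le n'$. The other two bounds follow by the Cauchy--Schwarz inequality.

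The units in boundary leaves lie in the shell $\{z\in\cS:h-\ell\le\|z-x\|\le h+\ell\}$. Let $\psi$ be a $C^1$ parametrization of $\cS$ with $\psi(0)=x$. For small $r$, the derivative of $r\mapsto\|\psi(rv)-x\|$ is bounded away from zero and infinity, uniformly over unit vectors $v$. In polar coordinates, the shell therefore has measure $O(\ell h^{m-1})$. Since $N\ell/h\ge k\ge1$, the number of units in it has $L^2$ norm $O(N\ell/h)$. Repeat the argument with these units.

(ii) Let $\chi_i$ and $\chi_i'$ be the remainders of $\phi_i$ and $\phi_i+3w/2$ modulo $3w$. An interval of length $w$ contains a discontinuity of at most one of the two remainder maps. On each leaf in question, one of $\chi,\chi'$ therefore differs from $\phi$ by a constant. Hence
\[
\Big|\sum_{i\in L}(\phi_i-\bar\phi_L)u_i\Big|\le|(\chi u)(L)|+|(\chi'u)(L)|+3w|u(L)| .
\]
Both $\chi u/w$ and $\chi'u/w$ are noise vectors, and (i) applies.

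(iii) Boxes cut out at most $(n+1)^{2d}$ sets of units. By a union bound, with probability $1-O(n^{-5})$ every box satisfies $V(L)\ge\eta|L|-C(|L|\log n)^{1/2}$. This implies $|L|\lesssim V(L)+\log n$. For $L\in\cL(T)$, we have $V(L)\ge k\ge\log n$. \qed

\subsection{Proof of Lemma \ref{l:oracle}}

Parametrize $\cS$ over its tangent space at $x$. By dominated convergence,
\[
h^{-m}\int g^p\phi\,{\rm d}\zeta\to\phi(x)f(x)\int_{\R^m}K^p(\|t\|)\,{\rm d}t
\]
for $p=1,2$ and every bounded $\phi$ that is continuous at $x$. Since $N/\log n\to\infty$, Bernstein's inequality gives (i). It also shows that $G/N\to f(x)\int K(\|t\|)\,{\rm d}t$ in probability.

For (ii), when $G>0$ we have $G^{-1}\sum g_i\tau(X_i)=\tau(x)+O(h)$. Given the data, $\bar V_i$ has mean one and variance $(\theta_{D_i}^{-1}-1)/B=o(1)$, and it does not depend on the outcomes. Replacing $\bar V_i$ by one thus changes the numerator of $\tau^\circ$ by $o(\sqrt N)$ in $L^2$. What remains is $\sum g_i(2D_i-1)\eps_i/\pi_{D_i}(X_i)$. This is a sum of bounded centered i.i.d.\ variables with variance $n\int g^2(\sigma_1^2/\pi_1+\sigma_0^2/\pi_0)\,{\rm d}\zeta\asymp N$. Lindeberg's theorem gives \eqref{eq:clt}. Since $\tau^\circ$ is bounded, (i) also gives an MSE of order at most $h^2+1/N$, and hence \eqref{eq:mse}. \qed

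\subsection{Proof of Lemma \ref{l:grid}}

After relabeling coordinates, there is a box $U'\times U''\subset\R^m\times\R^{d-m}$, with $x$ in its interior, in which $\cS$ is the graph of a Lipschitz map on $U'$. The restriction of $\zeta$ to this box projects to a measure on $U'$ with density bounded away from zero and infinity.

Let $c_1$ be a small constant and $C_1$ a large one. If $m\ge2$, put $\lambda:=c_1\ell$ and define $\delta$ by $n\lambda\delta^{m-1}=C_1k$. If $m=1$, put $\lambda:=C_1k/n$. With $\Lambda:=C_1/c_1^m$, we have $\lambda\le c_1\ell$, and $\delta\le\lambda$ when $m\ge2$. Cover the cube of half-width $2h$ around the projection of $x$ by a regular grid with sides $\lambda,\delta,\dots,\delta$. The cells are the products of the grid boxes with $U''$, and the rows run along the first coordinate. A tree can first isolate the union of the cells, then separate the rows, and then cut each row at any subset of the cell boundaries. This proves (i) if $c_1$ is small enough.

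Outside an event of exponentially small probability, both arms have at least $\eta n/2$ units. The count of a subsample in a cell is then binomial, with mean at least $cC_1k$. There are $O(nB)$ such counts, $\log B\lesssim\log n$, and $k\ge\log n$. Chernoff's inequality gives (ii) if $C_1$ is large enough.

Since $\lambda=o(h)$, the first cell of each row misses the window. All cells over a cube of half-width $ch$ around the projection of $x$ are central. They form $R\asymp(h/\delta)^{m-1}$ runs of length $\asymp h/\lambda\to\infty$, with $R=1$ if $m=1$, and $Rh/\lambda\asymp N/k$. If $m\ge2$, then $R\asymp N\ell/(kh)$ and $R\gtrsim(h/\ell)^{m-1}\to\infty$. This proves (iii). \qed

\end{document}
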